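# Sharp Spectral Comparison of Reduced Rank and Principal Component Regression for Koopman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a Koopman operator is commonly learned with one of two kernel estimators: Principal Component Regression (PCR, the truncated form of EDMD) and Reduced Rank Regression (RRR). Known upper bounds favor RRR, but upper bounds cannot rank two methods on a given problem. We ask whether some kernel makes PCR the better spectral estimator. For reversible continuous-time dynamics, including Langevin dynamics, we show that in total eigenvalue error none does. For every kernel, rank and regularization, the total error of the population RRR eigenvalues is at most that of PCR, and the same holds for relaxation rates. The eigenvalue comparison extends to the empirical estimators with leading constant one and an explicit remainder, without spectral gaps or regularity conditions. The proof rests on a trace inequality for operator monotone functions, which compares the leading singular subspaces of an operator $W$ and of a product $MW$. We also give sharp comparisons for eigenfunctions and for single eigenvalues, where PCR can win.

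## 1 Introduction

The leading eigenvalues of the Koopman operator give the slow time scales of a stochastic system, and its eigenfunctions locate the metastable states. Kernel methods estimate both by fitting a low-rank operator to observed transitions. PCR chooses the rank-$r$ subspace from the covariance of the inputs and includes Extended Dynamic Mode Decomposition (EDMD) as a special case [3]. RRR chooses the subspace that minimizes the prediction risk [2].

Kostic, Lounici, Novelli and Pontil [1] proved non-asymptotic spectral bounds for both estimators. Their bias bound is smaller for RRR, and they exhibit a kernel on which RRR succeeds and PCR fails. Our goal is to decide whether the opposite can happen. The optimality of RRR does not settle this, because its risk is weighted by the kernel while the Koopman spectrum is independent of the kernel.

We read both estimators as Rayleigh–Ritz methods. For EDMD this view is standard [4, 5], and the sum of the Ritz values is an established model score [6]. A compressed eigenproblem for RRR appears in [7]. Existing comparisons of Ritz values on two general subspaces bound the size of their difference [8], whereas we need its sign. That sign is classical when the kernel has rank $r$, since RRR is then one step of subspace iteration applied to PCR [9, 10]. For a general kernel there is no such relation. Comparisons that hold on every instance are known in scalar regression [11, 12], but they concern fit and risk. To our knowledge, none was available for the spectra of PCR and RRR.

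**Contributions and Organization.** **i)** We prove a trace inequality for the leading singular subspaces of $W$ and $MW$, for arbitrary bounded operators (Theorem 1). **ii)** We deduce that RRR never has a larger total eigenvalue bias than PCR (Theorem 2). **iii)** We compare the estimated eigenspaces sharply (Theorem 3). **iv)** We extend the eigenvalue comparison to finite samples (Theorem 4).

Section 2 recalls the estimators and Section 3 states the question. Section 4 develops the operator inequalities, which Sections 5 and 6 apply. Section 7 shows where the comparison stops. Complete proofs are in the supplementary material.

## 2 Background

**Reversible Dynamics and Koopman Operator.** Let $(X_t)$ be a Markov process with invariant law $\pi$. Its Koopman operator $Af=\mathbb E[f(X_1)\mid X_0=\cdot\,]$ acts on $L^2_\pi$. Unless stated otherwise, we assume:

**(P)** *$A$ is compact, self-adjoint and positive semidefinite, with eigenvalues $1=\mu_1\ge\mu_2\ge\dots\ge0$.*

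**Example 1 (Langevin dynamics).** The diffusion $dX_t=-\nabla U(X_t)dt+\sqrt2\,dB_t$ is reversible. Its operators satisfy $A_t=A_{t/2}^*A_{t/2}\succeq0$, so (P) holds whenever they are compact. The same argument covers every reversible continuous-time process, and every reversible chain observed at an even lag.

**Operator Regression in an RKHS.** Let $\mathcal H$ be the reproducing kernel Hilbert space of a bounded kernel, with feature map $\phi$ and injection $S:\mathcal H\to L^2_\pi$. The covariance and cross-covariance are $C=S^*S$ and $T=S^*AS$. Given transitions $(x_i,y_i)_{i\le n}$, their empirical versions are
$$\widehat C=\tfrac1n\textstyle\sum_i\phi(x_i)\otimes\phi(x_i),\qquad \widehat T=\tfrac1n\sum_i\phi(x_i)\otimes\phi(y_i).$$
We write $C_\gamma=C+\gamma I$ and denote singular values by $\sigma_j(\cdot)$. The rank $r$ is at most the rank of $T$, and at most that of $\widehat T$ when data are involved.

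**The Two Estimators.** Let $P_C$ project onto $r$ leading eigenvectors of $C$, and let $[\![\cdot]\!]_r$ be the truncated SVD. Ties are broken arbitrarily. For $\gamma>0$ the population estimators of [1, 2] are
$$G^{\rm PCR}=P_C\,C_\gamma^{-1}T,\qquad G^{\rm RRR}=C_\gamma^{-1/2}[\![C_\gamma^{-1/2}T]\!]_r .$$
The empirical estimators use $\widehat C$ and $\widehat T$.

We also allow $\gamma=0$ at the population level, in which case we assume that $S$ has dense range. PCR and RRR then approximate $AS$ by $PAS$ and $QAS=[\![AS]\!]_r$, where $P$ and $Q$ project onto the leading left singular subspaces of $S$ and $AS$. The learned operators on $L^2_\pi$ are $PA$ and $QA$.

## 3 The Question and the Answer in a Nutshell

Let $\lambda_i^{\rm PCR}$ and $\lambda_i^{\rm RRR}$, $i\le r$, be the population eigenvalues in decreasing order. We compare $\lambda_i$ with $\mu_i$. This is stricter than the nearest-eigenvalue matching of [1], since it also penalizes a missed slow mode. The question is:

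> With the rank and the regularization fixed, is there a kernel for which PCR estimates the leading eigenvalues better than RRR?

The answer is easy when $SS^*$ commutes with $A$, as it does for the "good", "bad" and "ugly" kernels of [1]. If $k_i$ are the eigenvalues of $SS^*$ and $\gamma=0$, PCR keeps the modes with the largest $k_i$, and RRR those with the largest $k_i\mu_i^2$. Any mode that RRR adds is at least as slow as any mode it drops, so RRR is at least as accurate on every eigenvalue.

Without commutation this conclusion is false. PCR can recover an eigenvalue exactly while RRR misses it by an arbitrarily large factor (Example 3). Nevertheless, for every kernel,
$$\sum_{i\le r}\lambda_i^{\rm PCR}\le\sum_{i\le r}\lambda_i^{\rm RRR}\le\sum_{i\le r}\mu_i,\qquad \prod_{i\le r}\lambda_i^{\rm PCR}\le\prod_{i\le r}\lambda_i^{\rm RRR}\le\prod_{i\le r}\mu_i .$$
Both methods underestimate each $\mu_i$. So whatever RRR loses on one eigenvalue, it recovers on the others.

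## 4 Approach

Let $W:\mathcal H_0\to\mathcal K$ be a bounded operator between real Hilbert spaces, with $\sigma_r(W)>0$. A *leading projector* of $W$ is a rank-$r$ orthogonal projector $P$ that commutes with $WW^*$ and satisfies
$$WW^*\succeq\sigma_r^2(W)\ \text{ on }\operatorname{Im}P,\qquad WW^*\preceq\sigma_{r+1}^2(W)\ \text{ on }\operatorname{Ker}P.$$
We write $P_0$ for the projector onto $W^*(\operatorname{Im}P)$, so that $PW=WP_0$. For an operator $M$ on $\mathcal K$, we write $M_P$ for the restriction of $PM$ to $\operatorname{Im}P$.

The three settings of Section 2 correspond to the following pairs.

| Setting | $M$ | $W$ |
|---|---|---|
| population, $\gamma=0$ | $A$ | $S$ |
| population, $\gamma>0$ | $A_\gamma=C_\gamma^{-1/2}TC_\gamma^{-1/2}$ | $C_\gamma^{1/2}$ |
| empirical, $\gamma>0$ | $\widehat A_\gamma=\widehat C_\gamma^{-1/2}\widehat T\widehat C_\gamma^{-1/2}$ | $\widehat C_\gamma^{1/2}$ |

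From now on, $P$ and $Q$ are leading projectors of $W$ and $MW$.

**Proposition 1.** *In each setting, the $r$ eigenvalues of PCR and RRR, padded with zeros if necessary, are those of $M_P$ and $M_Q$. In the population settings, $M\succeq0$ and $0\le\lambda_i^{\rm PCR},\lambda_i^{\rm RRR}\le\mu_i$.*

The next theorem is the main tool. It assumes neither compactness nor self-adjointness. Put
$$x_0=\frac{\sigma_r^2(MW)}{\sigma_r^2(W)},\qquad \rho=\max\Big\{\frac{\sigma_{r+1}^2(W)}{\sigma_r^2(W)},\frac{\sigma_{r+1}^2(MW)}{\sigma_r^2(MW)}\Big\}\le1 .$$

**Theorem 1.** *Let $M$ and $W$ be bounded with $\sigma_r(MW)>0$, and let $P,Q$ be leading projectors of $W,MW$. For every continuous operator monotone $g:[0,\infty)\to\mathbb R$,*
$$\operatorname{tr}[Q\,g(MM^*)]-\operatorname{tr}[P\,g(M^*M)]\ \ge\ (1-\rho)\,x_0\,g'(x_0)\,\|P_0-Q_0\|_{\rm HS}^2\ \ge\ 0. \tag{1}$$

*Proof sketch.* By Löwner's theorem it suffices to treat $g(x)=x/(x+s)$. The left side of (1), plus $r$, is then $\operatorname{tr}[\Pi(P\oplus Q)]$, where $\Pi$ projects onto the graph of $M/\sqrt s$. Testing on the vectors $(Wh,MWh/\sqrt s)$ shows that the eigenvalues of $\Pi(P\oplus Q)\Pi$ dominate those of a convex combination of $P_0$ and $Q_0$. That combination has trace $r$. See Appendix A. ∎

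For $M\succeq0$, Theorem 1 gives $\operatorname{tr}[QM^p]\ge\operatorname{tr}[PM^p]$ for $0<p\le2$. Example 2 shows that this fails for every $p>2$. The multiplicative counterpart uses the exterior power method of Weyl and Horn [13].

**Proposition 2.** *If in addition $M\succeq0$, then*
$$\det M_P\ \le\ \kappa:=\prod_{i\le r}\frac{\sigma_i(MW)}{\sigma_i(W)}\ \le\ \det M_Q .$$

## 5 Comparing the Spectral Biases

**Theorem 2.** *Assume (P). For every kernel, rank and $\gamma\ge0$, the following hold.*

*(i) The eigenvalues satisfy*
$$\sum_{i\le r}|\lambda_i^{\rm RRR}-\mu_i|\ \le\ \sum_{i\le r}|\lambda_i^{\rm PCR}-\mu_i|-\frac{1-\rho}{2}\sqrt{x_0}\,\|P_0-Q_0\|_{\rm HS}^2 .$$
*If $\rho<1$, the two sums are equal only when $P=Q$ and this projector commutes with $M$.*

*(ii) The relaxation rates satisfy*
$$\sum_{i\le r}|\ln\lambda_i^{\rm RRR}-\ln\mu_i|\ \le\ \sum_{i\le r}|\ln\lambda_i^{\rm PCR}-\ln\mu_i| .$$

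*(iii) With $\zeta=\sigma_{r+1}(MW)/\sigma_r(W)$, whenever $\lambda_i^{\rm PCR}>0$,*
$$\lambda_i^{\rm RRR}\ \ge\ \lambda_i^{\rm PCR}-\zeta^2/\lambda_i^{\rm PCR}.$$

Thus, under the gap conditions used in [1], RRR is strictly better in total unless both methods retain the same invariant subspace. Its gain grows with the squared distance between the subspaces $\operatorname{Im}P_0$ and $\operatorname{Im}Q_0$ of $\mathcal H$.

**Remark 1 (Growing rank).** The RRR bias term $2\sigma_{r+1}(AS)/\sigma_r(AS)$ of [1, Theorem 3] tends to $2$ when $\sigma_r(AS)\sim cr^{-a}$. The bias itself behaves differently. For trace class $A$ and $\gamma=0$, part (i) bounds the total RRR bias by $\operatorname{tr}[(I-P)A]$. This tends to zero as $r\to\infty$ for every kernel whose RKHS is dense.

We turn to eigenfunctions. Let $F$ project onto the $r$ leading Koopman eigenfunctions. At $\gamma=0$, the PCR and RRR eigenfunctions span $\operatorname{Im}P$ and $\operatorname{Im}Q$. Denote the principal angles of these spaces with $\operatorname{Im}F$ by $\theta_i$ and $\varphi_i$, respectively.

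**Theorem 3.** *Assume (P), $\gamma=0$ and $q:=\mu_{r+1}/\mu_r\in(0,1)$. For every kernel,*
$$\prod_{i\le r}\Big(1+\frac{1-q^2}{q^2}\sin^2\varphi_i\Big)\le\prod_{i\le r}\big(1+\tan^2\theta_i\big), \tag{2}$$
$$\sum_{i\le r}\sin^2\varphi_i\le\frac{1+q}{1-q}\sum_{i\le r}\sin^2\theta_i . \tag{3}$$
*For every $q$, the constant in (2) is optimal and the constant in (3) is optimal within a factor $4$.*

When the PCR angles are small, (2) says that RRR multiplies the eigenspace error by at most about $q/\sqrt{1-q^2}$. For well separated time scales this is the gain of one step of subspace iteration, and it holds whatever the spectrum of the kernel. When $q$ is near one, the RRR eigenspace can be much worse (Example 2).

**Corollary 1 (Normal operators).** *Let $\gamma=0$ and let $A$ be Hilbert–Schmidt and normal, without assuming (P). For every kernel,*
$$\|A-QA\|_{\rm HS}\le\|A-PA\|_{\rm HS}.$$

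This norm is the $L^2_{\pi\otimes\pi}$ error of the learned transition density, and it does not involve the kernel.

**Corollary 2 (Choice of lag).** *Let $(A_t)_{t>0}$ be a semigroup satisfying (P), and let $\gamma=0$. Let $b(t)=t^{-1}\sum_{i\le r}|\ln\lambda_i^{\rm RRR}(t)-\ln\mu_i(t)|$ be the total error in the generator eigenvalues when RRR is fitted at lag $t$. Then $b(t')\le b(t)$ whenever $t'\ge 3t/2$.*

## 6 Comparing the Empirical Estimators

The empirical eigenvalues may be complex, so we order them by decreasing real part.

**Theorem 4.** *Assume (P) and $\gamma>0$. Suppose that, for some $\varepsilon\in(0,1/4]$,*
$$\|C_\gamma^{-1/2}(\widehat C-C)C_\gamma^{-1/2}\|\le\varepsilon,\qquad\|C_\gamma^{-1/2}(\widehat T-T)C_\gamma^{-1/2}\|\le\varepsilon . \tag{4}$$
*Then, simultaneously for all admissible ranks $r$,*
$$\sum_{i\le r}|\widehat\lambda_i^{\rm RRR}-\mu_i|\ \le\ \sum_{i\le r}|\widehat\lambda_i^{\rm PCR}-\mu_i|+r\,\varepsilon\,\big(17+4\ln\tfrac1\varepsilon\big).$$

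*Proof sketch.* We apply Theorem 1 directly to the empirical operators, so the empirical projectors are never compared with the population ones. This is why no gap is needed. It remains to show that $\widehat A_\gamma$ and its modulus are close to a rotated copy of $A_\gamma$. See Appendix C. ∎

The statement is deterministic given (4), so it applies to trajectories as well as to independent pairs.

For independent pairs, suppose that $\|C_\gamma^{-1/2}\phi(X_0)\|^2\le c_\tau\gamma^{-\tau}$ almost surely. Every bounded kernel satisfies this with $\tau=1$. By [1, Appendix D.3.1], (4) then holds with probability $1-\delta$ for
$$\varepsilon=c\sqrt{\frac{c_\tau}{n\gamma^\tau}\,\ln\frac{8\operatorname{tr}(C_\gamma^{-1}C)}{\delta\,\|C_\gamma^{-1}C\|}},$$
provided this is at most $1/4$, where $c$ is an absolute constant. With the tuning of [1], and $\tau$ equal to its spectral decay exponent, $\varepsilon$ matches the statistical rate of [1] up to logarithms. Theorem 4 needs neither the regularity condition nor the singular value gaps assumed there.

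## 7 Examples

Each example takes $\gamma=0$ and specifies matrices $0\preceq A'\preceq I$ and $K'\succ0$, in the roles of $A$ and $SS^*$. Appendix D realizes them as the nonconstant parts of a reversible Markov chain and a kernel.

**Example 2 (Eigenfunctions and powers).** Let $r=1$ and $A'=\operatorname{diag}(1,q,0)$. For small $\epsilon>0$, take $v=(\cos\theta,0,\sin\theta)$ with $\cos^2\theta=q^2-2\epsilon$, and
$$K'=\epsilon I+vv^\top+(1-\epsilon)e_2e_2^\top .$$
PCR keeps $v$. Since $A'K'A'=\operatorname{diag}(q^2-\epsilon,q^2,0)$, RRR keeps $e_2$, which is orthogonal to the leading eigenvector.

As $\epsilon\to0$, both sides of (2) tend to $q^{-2}$. The ratio of the sums in (3) tends to $1/(1-q^2)$, which is at least a quarter of $(1+q)/(1-q)$. Finally, for $p>2$ and small $\epsilon$,
$$\operatorname{tr}[PA'^p]=q^2-2\epsilon>q^p=\operatorname{tr}[QA'^p].$$

**Example 3 (PCR wins on the last eigenvalue).** Let $r=2$, $0<t\le1/5$ and $A'=\operatorname{diag}(1,t^3,t^4)$. Take $z=(\sqrt{1-t^3},0,-t^{3/2})$ and
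$$K'^{-1}=t^3I+zz^\top+\tfrac12e_2e_2^\top .$$
PCR discards $z$ and returns $t^3+(1-t^3)t^4$ and $t^3$, so its second eigenvalue is exact.

The matrix $(A'K'A')^{-1}$ has eigenvector $e_2$, with eigenvalue above $t^{-6}/2$. Its complementary block has trace $1+2t^{-5}<t^{-6}/2$. So RRR discards $e_2$ and returns $1$ and $t^4$, and its second eigenvalue is too small by the factor $t$.

Here $\zeta=t^3=\lambda_2^{\rm PCR}$, so $\zeta^2$ in Theorem 2(iii) cannot be multiplied by any constant below one. As $t\to0$, the total error tends to $1$ for PCR and to $0$ for RRR. Hence Theorem 2(i) has no converse, even up to a constant.

**Example 4 (PCR wins on the first eigenvalue).** Let $r=2$ and $A'=\operatorname{diag}(a_1,a_2,a_3)$ with $1\ge a_1>a_2>a_3>0$. Take $v=(0,1,1)$, $z=(1,1,-1)$ and
$$K'^{-1}=I+vv^\top+\tfrac12zz^\top .$$
PCR keeps $v^\perp$, which contains $e_1$, so it returns $a_1$ exactly.

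RRR discards a vector $A'y$ with $K'^{-1}y=\lambda A'^2y$. It returns $a_1$ only if $y_1=0$. The first coordinate of the equation would then force $y\propto v$, and the other two would force $a_2=a_3$. Hence $\lambda_1^{\rm RRR}<a_1$.

## 8 Conclusion

For reversible continuous-time dynamics, no kernel gives PCR a smaller total eigenvalue bias than RRR at the same rank and regularization. On data, the comparison holds up to an explicit sampling term. PCR can still win on a single eigenvalue or eigenspace, and Theorems 2 and 3 limit its advantage.

The eigenvalue results use positivity of $A$, and the eigenspace results concern the unregularized population estimators. We have determined exactly which powers satisfy the trace inequality, but we do not know the full class of functions $g$ for which it holds.

## References

[1] V. Kostic, K. Lounici, P. Novelli, M. Pontil. Sharp spectral rates for Koopman operator learning. NeurIPS, 2023. arXiv:2302.02004.

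[2] V. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco, M. Pontil. Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. NeurIPS, 2022.

[3] M. Williams, I. Kevrekidis, C. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. J. Nonlinear Sci., 2015.

[4] F. Noé, F. Nüske. A variational approach to modeling slow processes in stochastic dynamical systems. Multiscale Model. Simul., 2013.

[5] R. Webber, E. Thiede, D. Dow, A. Dinner, J. Weare. Error bounds for dynamical spectral estimation. SIAM J. Math. Data Sci., 2021.

[6] R. McGibbon, V. Pande. Variational cross-validation of slow dynamical modes in molecular kinetics. J. Chem. Phys., 2015.

[7] V. Kostic, K. Lounici, M. Pontil. Toeplitz based spectral methods for data-driven dynamical systems. arXiv:2602.09791, 2026.

[8] P. Massey, D. Stojanoff, S. Zárate. Majorization bounds for Ritz values of self-adjoint matrices. SIAM J. Matrix Anal. Appl., 2020.

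[9] B. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, 1998.

[10] A. Saibaba. Randomized subspace iteration: analysis of canonical angles and unitarily invariant norms. arXiv:1804.02614.

[11] S. de Jong. PLS fits closer than PCR. J. Chemometrics, 1993.

[12] P. Dhillon, D. Foster, S. Kakade, L. Ungar. A risk comparison of ordinary least squares vs ridge regression. JMLR, 2013.

[13] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[14] T. Kato. Continuity of the map $S\mapsto|S|$ for linear operators. Proc. Japan Acad., 1973.

[15] W. Kahan. Spectra of nearly Hermitian matrices. Proc. Amer. Math. Soc., 1975.

---

# Supplementary Material

Appendices A–D contain the proofs for Sections 4–7, in order. Throughout, $Z=MW$ and $P^\perp=I-P$.

## A Approach

**Proof of Proposition 1.** For $\gamma>0$, substitution gives $G^{\rm PCR}=W^{-1}PMW$ and $G^{\rm RRR}=W^{-1}QMW$, and likewise for the empirical estimators. For $\gamma=0$ the learned operators are $PM$ and $QM$ by definition. The nonzero eigenvalues of $PM$, with multiplicity, are those of $M_P$, and similarly for $Q$.

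Moreover, $A_\gamma=J^*AJ$ with $J=SC_\gamma^{-1/2}$ and $\|J\|\le1$. Hence $A_\gamma\succeq0$, and the min–max principle gives
$$\lambda_i(M_P),\ \lambda_i(M_Q)\le\lambda_i(M)\le\mu_i .\qquad∎$$

**Proof of Theorem 1.** Fix $s>0$, let $g_s(x)=x/(x+s)$, and let $D_s$ be the left side of (1) for $g=g_s$.

*Step 1: the graph.* Let $\Pi$ be the orthogonal projector of $\mathcal K\oplus\mathcal K$ onto $\Gamma=\{(x,Mx/\sqrt s):x\in\mathcal K\}$. Its diagonal blocks are
$$(I+M^*M/s)^{-1}=I-g_s(M^*M)\qquad\text{and}\qquad g_s(MM^*).$$
With $E=P\oplus Q$, it follows that
$$\operatorname{tr}(\Pi E\Pi)=\operatorname{tr}(E\Pi E)=r+D_s . \tag{5}$$

*Step 2: test vectors.* For $h\in\mathcal H_0$, let $Yh=(Wh,Zh/\sqrt s)$, which lies in $\Gamma$. Put
$$a=\sigma_r^2(W),\qquad b=\sigma_r^2(Z)/s,\qquad N=\frac{aP_0+bQ_0}{a+b}.$$
Then $0\preceq N\preceq I$ and $\operatorname{tr}N=r$. The definition of a leading projector gives
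$$\|PWh\|^2\ge a\|P_0h\|^2,\qquad\|P^\perp Wh\|^2\le\rho a\|P_0^\perp h\|^2 .$$
The same bounds hold with $Z/\sqrt s,Q,Q_0,b$ in place of $W,P,P_0,a$. Adding them,
$$\|EYh\|^2\ge(a+b)\langle h,Nh\rangle,\qquad\|E^\perp Yh\|^2\le\rho(a+b)\langle h,(I-N)h\rangle . \tag{6}$$

*Step 3: min–max.* Let $\nu_1\ge\dots\ge\nu_m>0$ be the nonzero eigenvalues of $N$. Let $h$ be a unit vector in the span of the first $j$ eigenvectors. By (6), $Yh\ne0$ and
$$\frac{\|EYh\|^2}{\|Yh\|^2}\ \ge\ \frac{\nu_j}{\nu_j+\rho(1-\nu_j)}\ \ge\ \nu_j+(1-\rho)\nu_j(1-\nu_j).$$
So $Y$ maps this span onto a $j$-dimensional subspace of $\Gamma$, and the right side is a lower bound for $\lambda_j(\Pi E\Pi)$. Summing over $j$ and using (5),
$$D_s\ge(1-\rho)(\operatorname{tr}N-\operatorname{tr}N^2)=(1-\rho)\frac{ab}{(a+b)^2}\|P_0-Q_0\|_{\rm HS}^2 .$$
Since $ab/(a+b)^2=x_0g_s'(x_0)$, this is (1) for $g_s$.

*Step 4: general $g$.* By Löwner's theorem [13, Chapter V],
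$$g(x)=g(0)+cx+\int_0^\infty g_s(x)\,d\nu(s),$$
where $c\ge0$ and $\nu$ is a positive measure with $\int(1+s)^{-1}d\nu<\infty$. The first inequality in (1) is linear in $g$. Constants cancel because $P$ and $Q$ have equal rank. The case $g(x)=x$ follows from $sg_s$ as $s\to\infty$, and integrating against $\nu$ completes the proof. ∎

**Proof of Proposition 2.** Bold letters denote $r$-th exterior powers. Recall that $\mathbf Z=\mathbf M\mathbf W$ and $\|\mathbf W\|=\prod_{i\le r}\sigma_i(W)$, so $\kappa=\|\mathbf Z\|/\|\mathbf W\|$.

Let $v$ and $u$ be the wedge products of orthonormal bases of $\operatorname{Im}P$ and $\operatorname{Im}Q$. They are unit vectors, and
$$\mathbf W\mathbf W^*v=\|\mathbf W\|^2v,\qquad\mathbf Z\mathbf Z^*u=\|\mathbf Z\|^2u .$$
Hence $\mathbf Mv=\mathbf Z\mathbf W^*v/\|\mathbf W\|^2$. Setting $w=\mathbf W\mathbf Z^*u/\|\mathbf Z\|^2$, we obtain
$$\|\mathbf Mv\|\le\kappa,\qquad u=\mathbf Mw,\qquad\|w\|\le1/\kappa . \tag{7}$$
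The first bound gives $\det M_P=\langle v,\mathbf Mv\rangle\le\kappa$. Since $\mathbf M\succeq0$, the Cauchy–Schwarz inequality gives
$$1=\langle u,\mathbf Mw\rangle^2\le\langle u,\mathbf Mu\rangle\langle w,\mathbf Mw\rangle=\det M_Q\,\langle w,u\rangle\le\det M_Q/\kappa .\qquad∎$$

## B Comparing the Spectral Biases

**Proof of Theorem 2.** By Proposition 1, no estimated eigenvalue exceeds the corresponding $\mu_i$. The inequality in (i) is therefore Theorem 1 with $g(x)=\sqrt x$, and (ii) is Proposition 2.

*Equality in (i).* Suppose that $\rho<1$ and the two sums are equal. Then $P_0=Q_0$. The representing measure of $\sqrt x$ has a positive density, so $D_s=0$ for some $s$.

For this $s$, (6) shows that $Y(\operatorname{Im}P_0)$ is an $r$-dimensional subspace of $\Gamma\cap\operatorname{Im}E$. The positive operator $\Pi E\Pi$ is the identity on this subspace and has trace $r$, so it is a projector. Consequently
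$$(\Pi^\perp E\Pi)^*(\Pi^\perp E\Pi)=\Pi E\Pi-(\Pi E\Pi)^2=0 .$$
Thus $E\Gamma\subseteq\Gamma$, which means $QM=MP$.

Taking adjoints gives $MQ=PM$, so $QM^2=MPM=M^2Q$. Since $M\succeq0$, $Q$ commutes with $M$, and therefore $QM=PM$. Finally, $\operatorname{Im}Q=\operatorname{Im}(QMW)\subseteq\operatorname{Im}P$, and equality of ranks gives $P=Q$.

*Part (iii).* Put $\lambda=\lambda_i^{\rm PCR}$. We may assume $\lambda>\zeta$, since otherwise the bound is trivial. Let $v$ be a unit vector in the span of the $i$ leading eigenvectors of $M_P$, so that $m:=\langle v,Mv\rangle\ge\lambda$.

Write $v=Wh$ with $\|h\|\le1/\sigma_r(W)$. Then $\|Q^\perp Mv\|=\|Q^\perp Zh\|\le\zeta$. Hence $u=QMv$ satisfies $\|u\|^2\ge m^2-\zeta^2>0$. Also,
$$\|u\|^4=\langle u,Mv\rangle^2\le m\langle u,Mu\rangle .$$
Therefore
$$\frac{\langle u,Mu\rangle}{\|u\|^2}\ge m-\frac{\zeta^2}{m}\ge\lambda-\frac{\zeta^2}{\lambda}.$$
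These vectors $u$ span an $i$-dimensional subspace of $\operatorname{Im}Q$, and the min–max principle concludes. ∎

**Proof of Theorem 3.** Take an orthonormal eigenbasis of $A$, with the $r$ leading eigenfunctions indexed by $[r]$. Its wedge products, indexed by $r$-element sets $I$, diagonalize $\mathbf A$ with eigenvalues $\mu_I=\prod_{i\in I}\mu_i$. With $m(I)=|I\setminus[r]|$, we have $\mu_I\le\mu_{[r]}q^{m(I)}$.

By (7), $u_I=\mu_Iw_I$ and $\kappa\ge\|\mathbf Av\|\ge\mu_{[r]}|v_{[r]}|$. Hence
$$\sum_Iq^{-2m(I)}u_I^2\le\mu_{[r]}^2\|w\|^2\le\frac{\mu_{[r]}^2}{\kappa^2}\le\frac1{v_{[r]}^2}.$$
The left side equals
$$\det(F+q^{-2}F^\perp)_Q=\prod_i(\cos^2\varphi_i+q^{-2}\sin^2\varphi_i),$$
and $|v_{[r]}|=\prod_i\cos\theta_i$. This proves (2).

For (3), let $H=g_s(A^2)$ with $s=\mu_r\mu_{r+1}$. Then $0\preceq H\preceq I$. Moreover, $H\succeq1/(1+q)$ on $\operatorname{Im}F$ and $H\preceq q/(1+q)$ on $\operatorname{Ker}F$. Since $\operatorname{tr}[Q^\perp F]=\operatorname{tr}[QF^\perp]=\sum_i\sin^2\varphi_i$,
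$$\operatorname{tr}[(F-Q)H]=\operatorname{tr}[Q^\perp FH]-\operatorname{tr}[QF^\perp H]\ge\frac{1-q}{1+q}\sum_i\sin^2\varphi_i .$$
The same decomposition gives $\operatorname{tr}[(F-P)H]\le\sum_i\sin^2\theta_i$. By Theorem 1, $\operatorname{tr}[(F-Q)H]\le\operatorname{tr}[(F-P)H]$, which proves (3). Optimality is shown in Example 2. ∎

**Proof of Corollary 1.** Theorem 1 with $g(x)=x$ and normality give
$$\|QA\|_{\rm HS}^2\ge\operatorname{tr}[PA^*A]=\operatorname{tr}[PAA^*]=\|PA\|_{\rm HS}^2 .$$
Subtract both ends from $\|A\|_{\rm HS}^2$. ∎

**Proof of Corollary 2.** Let $s=t'-t$ and take $(M,W)=(A_s,A_tS)$. Then $P$ and $Q$ are the RRR projectors at lags $t$ and $t'$. Write $\mathbf A=\wedge^rA_1$, so that $\wedge^rA_t=\mathbf A^t$.

For a unit vector $x$, the power mean $\langle x,\mathbf A^px\rangle^{1/p}$ is nondecreasing in $p>0$. Using $t\le2s$, then (7), then Proposition 2, and finally $s\le t'$,
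$$\langle v,\mathbf A^tv\rangle^{1/t}\le\|\mathbf A^sv\|^{1/s}\le\kappa^{1/s}\le\langle u,\mathbf A^su\rangle^{1/s}\le\langle u,\mathbf A^{t'}u\rangle^{1/t'}.$$
The two ends are $\prod_i\lambda_i^{\rm RRR}(t)^{1/t}$ and $\prod_i\lambda_i^{\rm RRR}(t')^{1/t'}$. The claim follows because $\prod_i\mu_i(t)^{1/t}$ does not depend on $t$. ∎

## C Comparing the Empirical Estimators

We use two perturbation results. The first is a form of Kato's inequality [14], which we prove with explicit constants. Write $|X|=(X^*X)^{1/2}$.

**Lemma 1.** *If $\|X\|+\|Y\|\le3$ and $\|X-Y\|\le\eta$ with $0<\eta\le1$, then*
$$\||X|-|Y|\|\le\tfrac2\pi\,\eta\,\big(2+\ln(3/\eta)\big).$$

*Proof.* With $R_X=(X^*X+t^2)^{-1}$, we have $|X|=\frac2\pi\int_0^\infty(I-t^2R_X)\,dt$. The difference of the integrands for $X$ and $Y$ has norm at most one, and it equals
$$t^2R_X\big[X^*(X-Y)+(X-Y)^*Y\big]R_Y .$$
Use $t^2\|R_X\|\le1$ and $\|XR_X\|\le\min\{1/(2t),\|X\|/t^2\}$, and the same bounds for $Y$. The norm is then at most $\min\{1,\eta/t,3\eta/t^2\}$. Integrate over $(0,\eta)$, $(\eta,3)$ and $(3,\infty)$. ∎

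**Lemma 2 (Kahan [15]).** *Let $H$ be an $r\times r$ Hermitian matrix with decreasing eigenvalues $h_i$. Let $B$ be any $r\times r$ matrix, with eigenvalues $b_i$ ordered by decreasing real part. Then $\sum_i|b_i-h_i|^2\le2\|B-H\|_{\rm HS}^2$.*

**Proof of Theorem 4.** Let $\Delta_C$ and $\Delta_T$ be the two operators in (4). The invertible operator $\widehat C_\gamma^{-1/2}C_\gamma^{1/2}$ has polar decomposition $\Omega V$, with $\Omega$ orthogonal and $V=(I+\Delta_C)^{-1/2}$. Hence
$$\widehat A_\gamma=\Omega V(A_\gamma+\Delta_T)V\Omega^* .$$
Put $B=\Omega A_\gamma\Omega^*$. Then $0\preceq B\preceq I$ and $\lambda_i(B)\le\mu_i$. Since $\|V\|\le(1-\varepsilon)^{-1/2}$ and $\|V-I\|\le(1-\varepsilon)^{-1/2}-1$,
$$\|\widehat A_\gamma-B\|\le\|V-I\|(\|V\|+1)+\|V\|^2\varepsilon\le\frac{2\varepsilon}{1-\varepsilon}\le3\varepsilon .$$
By Lemma 1, both $|\widehat A_\gamma|$ and $|\widehat A_\gamma^*|$ lie within $\omega:=\frac6\pi\varepsilon(2+\ln\frac1\varepsilon)$ of $B$.

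Let $P$ and $Q$ be the empirical leading projectors. Theorem 1 with $g(x)=\sqrt x$ gives
$$\operatorname{tr}[QB]\ge\operatorname{tr}[Q|\widehat A_\gamma^*|]-r\omega\ge\operatorname{tr}[P|\widehat A_\gamma|]-r\omega\ge\operatorname{tr}[PB]-2r\omega .$$
The $i$-th eigenvalue of either compression of $B$ is at most $\mu_i$. Therefore
$$\sum_i|\lambda_i(B_Q)-\mu_i|\le\sum_i|\lambda_i(B_P)-\mu_i|+2r\omega .$$
The compressions of $\widehat A_\gamma-B$ have Hilbert–Schmidt norm at most $3\varepsilon\sqrt r$. By Lemma 2, Proposition 1 and the Cauchy–Schwarz inequality,
$$\sum_i|\widehat\lambda_i^{\rm RRR}-\lambda_i(B_Q)|\le3\sqrt2\,r\varepsilon,$$
and likewise for PCR. The total remainder is
$$2r\omega+6\sqrt2\,r\varepsilon\le r\varepsilon\big(17+4\ln\tfrac1\varepsilon\big).\qquad∎$$

## D Examples

Let $0\preceq A'\preceq I$ and $K'\succ0$ be $3\times3$ matrices. Take four states with the uniform law, and identify $\mathbb R^3$ isometrically with the functions of mean zero. Let $\Pi_1$ project onto the constants, and set
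$$A=\Pi_1\oplus\tfrac15A',\qquad K=(1+\|K'\|)\,\Pi_1\oplus K' .$$
The matrix $A$ is symmetric, its rows sum to one, and its entries are at least $1/4-1/5$. It is therefore a reversible transition matrix satisfying (P). The kernel $k(x,y)=4K_{xy}$ is positive definite and has $SS^*=K$.

The constant function is the leading eigenvector of both $K$ and $AKA$. At rank $r+1$, both estimators keep it, together with their rank-$r$ subspaces for $(A',K')$. The nonconstant eigenvalues and $\zeta$ are divided by $5$, while $q$ and the nonzero angles are unchanged. Examples 2–4 thus occur for four-state reversible Markov chains. ∎
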